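\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\algtext*{EndFor}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\KL}{D_{KL}}

\title{A Short Proof of Convergence for Learning Fair Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocator who divides a scarce resource among groups often sees only the demand that it has met. Elzayn, Jabbari, Jung, Kearns, Neel, Roth and Schutzman proved that when demand is Poisson, a greedy maximum likelihood algorithm nevertheless converges to an optimal fair allocation. Their proof passes through uniform convergence of the log-likelihood.

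We give a short, self-contained proof that avoids this step. The censored log-likelihood is concave, so an estimate can be wrong by more than $\epsilon$ only if one of \emph{two fixed parameters} is at least as likely as the true one. Markov's inequality, applied to the square root of a likelihood ratio, shows that this rarely happens. The argument also strengthens the theorem. The required number of rounds is linear rather than quadratic in the inverse likelihood gap, the guarantee holds at all such rounds simultaneously, and the losses in fairness and utility are smaller.
\end{abstract}

\section{Introduction}

Learning and fairness interact in allocation problems because the allocation determines the data. A district that receives few police officers produces few arrests whatever its crime rate, and an algorithm trained on those arrests may never correct its mistake. One remedy is to send the whole budget to each district in turn, but few allocators could defend such a policy.

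Elzayn et al.~\cite{EJJ} showed that this kind of exploration is unnecessary when the number of candidates for the resource in each group is Poisson. Their algorithm divides $\V$ units among $\G$ groups. In each round it computes the maximum likelihood estimate (MLE) of each mean and selects the best $\alpha$-fair allocation for these estimates. Their main theorem \cite[Theorem~3]{EJJ} states that after $\tilde O(\ln(\G/\delta)/\eta(\epsilon)^2)$ rounds, with probability at least $1-\delta$, all estimates are accurate to within $\epsilon$, the output is $(\alpha+4D)$-fair, and its utility is at least that of the best $(\alpha-4D)$-fair allocation minus $4D\G\V$. Here $\eta(\epsilon)$ is the least expected log-likelihood lost by an error of at least $\epsilon$, and $D$ is the largest total variation distance between a true distribution and its estimate.

The proof in~\cite{EJJ} uses eleven lemmas and three corollaries. It applies Azuma's inequality at each point of a net of parameters, extends the bound to all parameters by a Lipschitz estimate, and then passes from closeness of two functions to closeness of their maximizers. In this work we show that it is enough to examine two parameters.

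\subsection{Our Results}

We prove the theorem for the same algorithm, under the same assumptions and with the same function $\eta$. The idea is as follows. Let $\lambda^*$ be the mean of some group, and let $R$ be the likelihood of $\lambda^*+\epsilon$ divided by that of $\lambda^*$. Since the log-likelihood is concave, the MLE $\hat\lambda$ satisfies
\[
\Pr[\hat\lambda>\lambda^*+\epsilon]\;\le\;\Pr[R\ge1]\;\le\;\E\sqrt R .
\]
Each round shrinks the right side by a constant factor, however the allocation in that round was chosen. Underestimates are treated in the same way.

Expressing this factor in terms of $\eta$ gives Theorem~\ref{thm:main}, by which $O(\ln(\G/\delta)/\eta(\epsilon))$ rounds suffice. The dependence on $\epsilon$ thus improves from $\tilde O(\epsilon^{-4})$ to $O(\epsilon^{-2})$. The proof has two short lemmas and uses no result from~\cite{EJJ}. The extension beyond Poisson distributions, which~\cite{EJJ} states as a remark, takes one further paragraph (Appendix~\ref{app:general}).

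\subsection{Further Related Work}

We know of no earlier proof of the theorem other than the original. The tools we use are classical, and our contribution is to show that they can replace its uniform convergence argument. The closest precedent is the work of Broder and Rusmevichientong~\cite{BR} on greedy pricing with one unknown parameter and binary feedback. They derive an exponential deviation bound for an adaptive MLE from log-concavity and the Hellinger distance, and our argument has the same design.

Using convexity to reduce the error of an estimator to a comparison at distance $\epsilon$ is the argmin lemma of Hjort and Pollard~\cite{HP}. Ferger~\cite{Ferger} obtains time-uniform bounds for convex estimators from independent samples. Fractional moments of likelihood ratios go back at least to Chernoff~\cite{Chernoff}. Lemma~\ref{lem:affinity} is a version of a standard comparison between the Kullback--Leibler and Hellinger divergences (see e.g.~\cite{BM}). Log-concavity of Poisson tails is also known; Wang, Jiang and Chen~\cite{WJC} use a form of it to estimate demand from censored sales.

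The feedback model comes from the dark pool problem of Ganchev et al.~\cite{GKNV}. Later work has studied the price of fairness for known distributions~\cite{DK}, and conditions under which greedy learning succeeds in bandit and partial monitoring problems~\cite{SXZ,KBV}.

\section{Setting}

We follow the precision discovery model of~\cite{EJJ}. An \emph{allocation} is a vector $\bv=(v_1,\dots,v_\G)$ of nonnegative integers with $\sum_i v_i\le\V$. In each round a vector $(c_1,\dots,c_\G)$ of \emph{candidate} counts is drawn independently of the past, and the allocator sees only $o_i=\min(v_i,c_i)$ for each $i$. The count $c_i$ has the Poisson distribution $\C(\lambda_i^*)$, whose unknown mean lies in a known interval $I=[\lambda_{\min},\lambda_{\max}]$. Counts in different groups may be arbitrarily dependent. We assume that $\V\ge\G$ and $\lambda_{\min}>0$.\footnote{Both conditions are implicit in~\cite{EJJ}. The first lets the initial allocation reach every group, and the second makes the constants in its analysis finite.}

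\subsection{Allocative Fairness}

The \emph{utility} of an allocation and the \emph{discovery probability} of group $i$ are
\[
\chi(\bv)=\sum_i\E[\min(v_i,c_i)]
\qquad\text{and}\qquad
f_i(v_i)=\E\left[\frac{\min(v_i,c_i)}{c_i}\right],
\]
where we read $0/0$ as $0$.\footnote{With this convention the zero allocation is always fair. Our proof applies unchanged with any other value in $[0,1]$, provided that the fair allocations requested by the algorithm exist.}

\begin{definition}
An allocation $\bv$ is $\alpha$-fair if $|f_i(v_i)-f_j(v_j)|\le\alpha$ for all $i$ and $j$. An optimal $\alpha$-fair allocation is one of greatest utility among these.
\end{definition}

\section{Convergence of the Greedy MLE Algorithm}
\label{sec:main}

We first recall the algorithm and the quantities that govern its convergence, and then state and prove the theorem. A group with mean $\lambda$ that receives $v\ge1$ units produces the observation $o$ with probability
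\[
p(v,o;\lambda)=
\begin{cases}
e^{-\lambda}\lambda^o/o!, & 0\le o<v,\\[2pt]
\sum_{k\ge v}e^{-\lambda}\lambda^k/k!, & o=v.
\end{cases}
\]
With superscripts for rounds, the log-likelihood of group $i$ after round $t$ is $L_i^t(\lambda)=\sum_{s\le t}\ln p(v_i^s,o_i^s;\lambda)$.

\begin{algorithm}[ht!]
\begin{algorithmic}
\State $\bv^1\gets(\lfloor\V/\G\rfloor,\dots,\lfloor\V/\G\rfloor)$.
\For{$t=1,2,\dots$}
\State Deploy $\bv^t$ and observe $o_1^t,\dots,o_\G^t$.
\State For each $i$, let $\hat\lambda_i^t$ maximize $L_i^t$ over $I$.
\State Let $\hat\bv^t$ be an optimal $\alpha$-fair allocation for the distributions $\C(\hat\lambda_i^t)$. \Comment{Output if stopped now.}
\State $\bv^{t+1}\gets\hat\bv^t$ if all entries of $\hat\bv^t$ are positive, and $\bv^{t+1}\gets\bv^t$ otherwise.
\EndFor
\end{algorithmic}
\caption{The greedy learner of \cite[Algorithm~2]{EJJ}}
\label{alg:greedy}
\end{algorithm}

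It does not matter to the analysis how $\hat\bv^t$ is computed; for completeness, Appendix~\ref{app:offline} checks the method of~\cite{EJJ}. Of the deployed allocations we use only that $v_i^t\in\{1,\dots,\V\}$ is determined by earlier rounds.

\begin{definition}
Write $\KL(P\|Q)=\sum_oP(o)\ln(P(o)/Q(o))$, and let $K_i(v;\lambda)=\KL\big(p(v,\cdot\,;\lambda_i^*)\,\|\,p(v,\cdot\,;\lambda)\big)$. The likelihood gap after round $t$ is
\[
\eta^t(\epsilon)=\min_i\ \inf_{\lambda\in I:\ |\lambda-\lambda_i^*|\ge\epsilon}\ \frac1t\sum_{s\le t}K_i(v_i^s;\lambda),
\]
where $\inf\emptyset=\infty$. Let $B$ be the maximum of $|\ln p(v,o;\lambda)|$ over $1\le v\le\V$, $0\le o\le v$ and $\lambda\in I$.
\end{definition}

The gap is the quantity $\eta(\epsilon)$ of \cite[Corollary~3]{EJJ}, taken for the worst group. There, as here, it depends on the allocations made so far. The constant $B$ is finite because $p$ is positive and continuous on $I$. Since $\ln p\le0$, any two values of $\ln p$ differ by at most $B$.

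\begin{thm}
\label{thm:main}
Let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, in every round $t$ of Algorithm~\ref{alg:greedy} for which
\begin{equation}
\label{eq:rounds}
t\ \ge\ \frac{(2B+8)\ln(2\G/\delta)}{\eta^t(\epsilon)},
\end{equation}
the following hold.
\begin{enumerate}
\item $|\hat\lambda_i^t-\lambda_i^*|\le\epsilon$ for every group $i$.
\item With $D=\max_iD_{TV}(\C(\lambda_i^*),\C(\hat\lambda_i^t))$, the allocation $\hat\bv^t$
\begin{itemize}
\item is $(\alpha+2D)$-fair, and
\item satisfies $\chi(\hat\bv^t)\ge\chi(\bw)-2D\V$ for every $(\alpha-2D)$-fair allocation $\bw$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{rmk}
Theorem~\ref{thm:main} implies \cite[Theorem~3]{EJJ}, including the factor of order $B^2$ that is hidden in the $\tilde O$ there. Indeed, a finite gap is at most $B$, and $B\ge\ln2$ because one of the two outcomes for $v=1$ has probability at most $1/2$. So the right side of~\eqref{eq:rounds} is at most $14B^2\ln(2\G/\delta)/\eta^t(\epsilon)^2$. In the second part we may take $\bw$ to be an optimal $(\alpha-4D)$-fair allocation.
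\end{rmk}

\subsection*{Proof of Theorem~\ref{thm:main}}

We bound the error of the estimates first. The claims about fairness and utility are deterministic.

\paragraph{Accuracy of the Estimates}
Fix a group and omit its index. Let $\Lambda=\{\lambda^*-\epsilon,\lambda^*+\epsilon\}\cap I$. Any large error is witnessed by a point of this set.

\begin{lemma}
\label{lem:two}
If $|\hat\lambda^t-\lambda^*|>\epsilon$, then $L^t(\mu)\ge L^t(\lambda^*)$ for some $\mu\in\Lambda$.
\end{lemma}
\begin{proof}
For $o<v$, the function $\ln p(v,o;\lambda)=o\ln\lambda-\lambda-\ln o!$ is concave in $\lambda$. For $o=v$, the derivative of the series for $p$ telescopes to $e^{-\lambda}\lambda^{v-1}/(v-1)!$, so
\[
\frac{\partial}{\partial\lambda}\ln p(v,v;\lambda)=\Big(\sum_{k\ge v}\frac{(v-1)!}{k!}\,\lambda^{k-v+1}\Big)^{-1},
\]
which decreases in $\lambda$. Hence $L^t$ is concave. Some $\mu\in\Lambda$ lies between $\lambda^*$ and $\hat\lambda^t$, and it satisfies $L^t(\mu)\ge\min\{L^t(\lambda^*),L^t(\hat\lambda^t)\}=L^t(\lambda^*)$.
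\end{proof}

The next lemma measures how much one round shrinks the square root of the likelihood ratio.

\begin{lemma}
\label{lem:affinity}
If $P$ and $Q$ are positive distributions on a finite set and $|\ln(P/Q)|\le B$ everywhere, then
\[
\sum_o\sqrt{P(o)Q(o)}\ \le\ \exp\left(-\frac{\KL(P\|Q)}{2B+8}\right).
\]
\end{lemma}
\begin{proof}
Fix $o$, and let $a\ge b$ be the numbers $\sqrt{P(o)}$ and $\sqrt{Q(o)}$ in decreasing order. Since $b\ln(a/b)\le a-b$,
\[
(a^2-b^2)\ln\frac{a^2}{b^2}=(a-b)^2\ln\frac{a^2}{b^2}+4(a-b)\,b\ln\frac ab\ \le\ (B+4)(a-b)^2 .
\]
Summing over $o$ gives $\KL(P\|Q)+\KL(Q\|P)\le(2B+8)\big(1-\sum_o\sqrt{P(o)Q(o)}\big)$. Now use $\KL(Q\|P)\ge0$ and $1-x\le e^{-x}$.
\end{proof}

For a fixed $\mu\in I$, set $M^0(\mu)=1$ and
\[
M^t(\mu)=\prod_{s\le t}\sqrt{\frac{p(v^s,o^s;\mu)}{p(v^s,o^s;\lambda^*)}}\ \exp\left(\frac{K(v^s;\mu)}{2B+8}\right).
\]
Given the history of all groups before round $s$, the allocation $v^s$ is fixed and $o^s$ has distribution $p(v^s,\cdot\,;\lambda^*)$. By Lemma~\ref{lem:affinity}, the $s$th factor has conditional expectation at most $1$, so $M^t(\mu)$ is a nonnegative supermartingale. Stopping it when it first reaches $2\G/\delta$ and applying Markov's inequality (this is Ville's inequality~\cite{Ville}) gives
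\begin{equation}
\label{eq:markov}
\Pr\big[M^t(\mu)\ge2\G/\delta\text{ for some }t\big]\ \le\ \frac{\delta}{2\G}.
\end{equation}

Now suppose that $|\hat\lambda^t-\lambda^*|>\epsilon$, and take $\mu\in\Lambda$ from Lemma~\ref{lem:two}. The square roots in $M^t(\mu)$ multiply to at least $1$, and $\sum_{s\le t}K(v^s;\mu)\ge t\eta^t(\epsilon)$ by the definition of the gap. Therefore
\begin{equation}
\label{eq:large}
M^t(\mu)\ \ge\ \exp\left(\frac{t\,\eta^t(\epsilon)}{2B+8}\right),
\end{equation}
which is at least $2\G/\delta$ if~\eqref{eq:rounds} holds. Summing~\eqref{eq:markov} over the $\G$ groups and the at most two points of each $\Lambda$ proves the first part.

\paragraph{Fairness and Utility of the Output}
Let $\hat f_i$ and $\hat\chi$ denote $f_i$ and $\chi$ computed under the estimated distributions. If a function takes values in $[0,a]$, its expectations under two distributions differ by at most $a$ times their total variation distance. So for every allocation $\bv$,
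\[
|f_i(v_i)-\hat f_i(v_i)|\le D
\qquad\text{and}\qquad
|\chi(\bv)-\hat\chi(\bv)|\le\sum_iv_iD\le D\V .
\]
By the first bound, $\hat\bv^t$ is $(\alpha+2D)$-fair. By the same bound, any $(\alpha-2D)$-fair $\bw$ is $\alpha$-fair for the estimates, so $\hat\chi(\hat\bv^t)\ge\hat\chi(\bw)$. The second bound then gives
\[
\chi(\hat\bv^t)\ \ge\ \hat\chi(\hat\bv^t)-D\V\ \ge\ \hat\chi(\bw)-D\V\ \ge\ \chi(\bw)-2D\V .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{rmk}
\label{rmk:gap}
The gap is of order $\epsilon^2$ on every history. The inequality $\ln x\le x-1$ at $x=\sqrt{Q(o)/P(o)}$ gives $\KL(P\|Q)\ge\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. Keeping only the term $o=0$, we get
\[
K(v;\lambda)\ \ge\ \big(e^{-\lambda^*/2}-e^{-\lambda/2}\big)^2\ \ge\ \tfrac14e^{-\lambda_{\max}}(\lambda-\lambda^*)^2 .
\]
So $\eta^t(\epsilon)\ge e^{-\lambda_{\max}}\epsilon^2/4$, and~\eqref{eq:rounds} holds from a deterministic round of order $\epsilon^{-2}\ln(2\G/\delta)$ onward. Conversely, censoring cannot increase divergence, so $K(v;\lambda)\le\lambda^*\ln(\lambda^*/\lambda)+\lambda-\lambda^*\le(\lambda-\lambda^*)^2/\lambda$. A finite gap is therefore at most $\epsilon^2/\lambda_{\min}$.
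\end{rmk}

\section{Conclusion and Future Directions}

Convergence of the greedy learner comes down to two likelihood comparisons per group. Censoring preserves the concavity that makes two comparisons enough, and adaptivity is handled by conditioning on the past. The fairness constraint plays no part in the estimation argument.

The factor $e^{-\lambda_{\max}}$ in Remark~\ref{rmk:gap} reflects the worst case, in which a group with many candidates keeps receiving a single unit. A tight fairness constraint may prevent such allocations. It would be interesting to turn this into a better lower bound on the gap, and so to measure how much fairness speeds up learning.

\appendix
\section{Additional Details for Section~\ref{sec:main}}

\subsection{Computing an Optimal Fair Allocation}
\label{app:offline}

We recall the offline routine of \cite[Algorithm~1]{EJJ} and its authors' argument for correctness. For each group $i$ and each value $v_i$, the routine restricts every other $v_j$ by $f_i(v_i)-\alpha\le f_j(v_j)\le f_i(v_i)$. Since each $f_j$ is nondecreasing, these conditions define a box. Every allocation in such a box is $\alpha$-fair. Conversely, every $\alpha$-fair allocation lies in the box determined by its group of highest discovery probability.

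If a box is nonempty and its lowest corner is within budget, the routine starts at that corner. It then adds the unit of greatest marginal utility that stays in the box, until no unit can be added.\footnote{This is the rule described in the text of~\cite{EJJ}. The pseudocode there prints the marginal utility as a difference of tail probabilities, which we read as a misprint.} The $k$th unit in group $j$ has marginal utility $\Pr[c_j\ge k]$, which is nonnegative and nonincreasing in $k$. So the routine collects the largest marginal utilities available and is optimal within the box. The best result over all boxes is an optimal $\alpha$-fair allocation.

\subsection{Beyond Poisson Distributions}
\label{app:general}

Remark~3 of~\cite{EJJ} extends the theorem to one-parameter families whose log-likelihoods are Lipschitz on a compact set. Such families have bounded log-likelihood ratios, and this is all we need. A counting argument from the method of types~\cite{Csiszar} takes the place of Lemma~\ref{lem:two}.

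\begin{thm}
Let $\{\C(\lambda):\lambda\in I\}$, with $I\subseteq\mathbb R^d$, be any family of distributions on the nonnegative integers for which the MLE exists. Suppose that for each $v\in\{1,\dots,\V\}$ the censored distributions $p(v,\cdot\,;\lambda)$ have a common support, on which $|\ln p(v,o;\lambda)-\ln p(v,o;\lambda')|\le B$ for all $\lambda,\lambda'\in I$. Fix $t$. With probability at least $1-\delta$, if
\[
t\,\eta^t(\epsilon)\ \ge\ (2B+8)\big(2\V\ln(t+1)+\ln(\G/\delta)\big),
\]
then both conclusions of Theorem~\ref{thm:main} hold in round $t$.
\end{thm}
\begin{proof}
Fix a group. Each term of $L^t$ is one of $2\V$ functions of $\lambda$, namely $\ln\Pr_{c\sim\C(\lambda)}[c=k]$ for $0\le k<\V$ or $\ln\Pr_{c\sim\C(\lambda)}[c\ge k]$ for $1\le k\le\V$. So $L^t$ belongs to a deterministic list of at most $N=(t+1)^{2\V}$ functions. From each function on the list that has a maximizer farther than $\epsilon$ from $\lambda^*$, choose one such maximizer, and let $\Lambda$ be the set of chosen points.

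If $|\hat\lambda^t-\lambda^*|>\epsilon$, then some $\mu\in\Lambda$ maximizes $L^t$, so~\eqref{eq:large} holds. Under the stated condition this gives $M^t(\mu)\ge N\G/\delta$. Lemma~\ref{lem:affinity} again gives $\E M^t(\mu)\le1$ for each fixed $\mu$. Markov's inequality and a union bound over $\Lambda$ and the groups prove the first conclusion. The proof of the second did not use the Poisson assumption.
\end{proof}

\end{document}
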